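\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Bias}{\mathrm{Bias}}
\allowdisplaybreaks

\begin{document}

\title{\bf Exactly Safe Individualized Treatment Rules\\ with Optimal Reward Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study individualized treatment rules (ITRs) that maximize the reward subject to a threshold on the worst-case harm rate. Wu, Jiang, Luo and Geng (2025) proved that the excess risk of a plug-in ITR, measured in a Lagrangian utility, is of the order of the squared nuisance error. That ITR can still exceed the threshold, or lose reward, at first order. We construct an ITR whose expected harm rate never exceeds the threshold and whose loss in the reward itself has the squared rate. We also determine the minimax exponent of this loss among all safe ITRs. With $d$ covariates, $s$-smooth outcome regressions and an $s'$-smooth propensity score, it equals $\min\{2s/(2s+d),(s+s')/d\}$. Thus an observational study attains the rate of a randomized trial exactly when $s'\ge s(d-2s)/(d+2s)$. These rates use a margin condition at the kink of the Fr\'echet--Hoeffding bound, without which the exponent falls to $s/(2s+d)$. The method extends to joint constraints on harm rate and harm quantity for non-binary outcomes.
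\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) uses a person's covariates to decide whether that person is treated. Such rules are usually judged by their reward, the mean outcome they produce. A rule with a high reward may nevertheless leave many people worse off than they would have been without treatment. The proportion of such people, called the harm rate, is not identified, but it has a sharp identifiable upper bound \citep{Zhang2013,Kallus2022}. It is therefore natural to maximize the reward while holding this bound below a threshold $\lambda$.

\citet{Wu2025} showed that the solution treats an individual when the conditional average treatment effect (CATE) exceeds a multiple of the conditional harm bound. Their main theorem gives a plug-in estimator the excess risk $O_\P(a_N^2\vee r_N^2\vee N^{-1})$, where $N$ is the sample size and $a_N,r_N$ are the uniform errors of the two fitted functions. This excess risk refers to a Lagrangian utility, in which extra reward compensates for extra harm. The squared rate does not carry over to reward and harm separately: the plug-in rule can exceed the threshold, or fall short in reward, by an amount of order $r_N$.

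We ask whether the squared rate can be attained for the reward itself, by a rule whose expected harm rate is at most $\lambda$ at every sample size. We make three contributions. First, we propose an estimator that repeatedly audits the harm of a plug-in rule on fresh data and corrects the threshold. The bias of the audits enters its reward regret linearly, while every other error enters quadratically (Theorem \ref{thm1}). This recovers the rate of \citet{Wu2025} under weaker conditions. In randomized trials it gives exact safety for arbitrary fitted models, together with a reward regret of the squared order (Theorem \ref{thm2}). Second, we find the minimax exponent of the reward regret among safe rules over H\"older classes, for trials and for observational studies, at every smoothness level (Theorem \ref{thm3}). This shows when the squared rate is attainable and when it is not. Third, we cover joint constraints on the harm rate and the harm quantity for ordinal and continuous outcomes, an extension that \citet{Wu2025} left open.

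Several works are closely related. \citet{Li2023} learn rules with asymptotic harm control, and \citet{BenMichael2024} bound the regret for a counterfactual utility with given weights. Our notion of safety is that of \citet{Jin2026}. For binary outcomes, their conformal method is exactly safe in trials and asymptotically safe in observational studies, and its reward is asymptotically optimal. In a related post-processing problem, \citet{Joshi2026} combine exact control of an expected risk with an optimality gap of order $N^{-1/2}$ plus a first-order score error. For general methods that control expected risks, see \citet{Angelopoulos2024} and \citet{Angelopoulos2026}. What we add to this literature is a second-order reward guarantee under exact safety, including for unknown propensity scores, and the matching lower bounds. Our threshold update borrows from re-solving in revenue management \citep{Jasin2012} and from online risk control \citep{Feldman2023}, and its geometric weights resemble the debiasing scheme of \citet{Rhee2015}. Other borrowed tools are credited where they appear.

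Section \ref{sec2} states the problem and Section \ref{sec3} the regularity conditions. Section \ref{sec4} presents the estimator and its guarantees. Section \ref{sec5} gives the minimax rates, Section \ref{sec6} treats other harm bounds, and Section \ref{sec7} concludes. All proofs are in the Supplementary Material.

\section{Setup}\label{sec2}

\subsection{Notation}

We observe $N\ge6$ independent copies of $(X,A,Y)$, where $X\in\mathcal X$ is a covariate, $A\in\{0,1\}$ is the treatment and $Y=Y(A)$. The potential outcomes $Y(0),Y(1)$ lie in $[0,1]$, and larger values are better. Write $p_a(x)=\P(A=a\mid X=x)$ and $\mu_a(x)=\E(Y\mid A=a,X=x)$. The following assumption is in force throughout.

\begin{assumption}\label{as1}
$\{Y(0),Y(1)\}$ is independent of $A$ given $X$, and $\epsilon\le p_1(x)\le1-\epsilon$ for a known $\epsilon\in(0,1/4)$.
\end{assumption}

The CATE is then $\tau=\mu_1-\mu_0$. An ITR is a map $\pi:\mathcal X\to[0,1]$ giving the probability of treatment. Its reward and harm rate are
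\[
R(\pi)=\E\{Y(0)\}+\E\{\pi(X)\tau(X)\},\qquad \mathrm{THR}(\pi)=\E[\pi(X)\,\I\{Y(1)<Y(0)\}].
\]
For an estimated ITR, such functionals integrate over a new individual only and are random variables. We write $\E_X$ for this integration when the distinction matters. Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the maximum norm, and $u_+=\max(u,0)$. Positive constants $c$ and $C$ may change from line to line.

\subsection{Problem Description}

For binary outcomes, the sharp upper bound on $\mathrm{THR}(\pi)$ is $H(\pi)=\E\{\pi(X)h(X)\}$, where
\begin{equation}\label{FH}
h(x)=\min\{\mu_0(x),1-\mu_1(x)\}
\end{equation}
is the Fr\'echet--Hoeffding bound. To cover other bounds and several constraints, we allow any $h:\mathcal X\to[0,1]^m$ and any threshold $\lambda\in(0,1]^m$, and put $\lambda_0=\min_j\lambda_j$. Define
\[
V(b)=\max\{R(\pi):H(\pi)\le b\},\qquad b\in[0,\infty)^m .
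\]
The maximum is attained, by weak$^*$ compactness of the set of ITRs. The target ITR $\pi^\dag$ is a maximizer at $b=\lambda$, and $\Reg(\pi)=R(\pi^\dag)-R(\pi)$ is the \emph{reward regret}. We call an estimator $\hat\pi$ \emph{safe} if
\begin{equation}\label{safe}
\E\{H(\hat\pi)\}\le\lambda .
\end{equation}
Under \eqref{FH}, this means that a new individual is harmed with probability at most $\lambda$, whatever the dependence between $Y(0)$ and $Y(1)$.

The function $V$ is concave and nondecreasing, with values in $[0,1]$. Let $\beta$ be a supergradient of $V$ at $\lambda$, that is, a Lagrange multiplier. Define the adjusted CATE, the utility and the \emph{excess risk} by
\[
g=\tau-\beta^\top h,\qquad U(\pi)=\E\{\pi(X)g(X)\},\qquad \cE(\pi)=U(\pi^\dag)-U(\pi).
\]
Theorem 3 of \citet{Wu2025} concerns \eqref{FH} and makes three assumptions.
\begin{itemize}
\item[(W1)] The map $\gamma\mapsto H(\I\{\tau>\gamma h\})$ equals $\lambda$ at $\gamma=\beta>0$, is continuously differentiable near $\beta$, and has a nonzero derivative there.
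\item[(W2)] For every $\gamma$, the variable $\tau(X)-\gamma h(X)$ has a bounded density.
\item[(W3)] The estimators $\hat\tau$ and $\hat h$ have uniform errors $O_\P(a_N)$ and $O_\P(r_N)$.
\end{itemize}
It states that $\cE(\I\{\hat\tau>\hat\beta\hat h\})=O_\P(a_N^2\vee r_N^2\vee N^{-1})$, where $\hat\beta$ sets the fitted harm on a held-out sample equal to $\lambda$.

\begin{remark}[A small excess risk controls neither harm nor reward]\label{rem1}
Let $X$ be uniform on $[0,1]$, $\mu_0=1/4$, $\mu_1(x)=(1+x)/4$ and $\lambda=1/8$. Then $h=1/4$, $\beta=1/2$, and (W1)--(W2) hold. With $\hat\tau=\tau$ and $\hat h=1/4+u$, the plug-in rule treats an expected fraction $1/(2+8u)+O(N^{-1})$ of the population. Suppose $N^{-1}\ll r_N\ll1$. For $u=-r_N$, the worst-case harm exceeds $\lambda$ by order $r_N$. For $u=r_N$, the reward regret is of order $r_N$.
\end{remark}

\section{The Target ITR and Regularity Conditions}\label{sec3}

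The two losses differ by the value of the unused part of the threshold.

\begin{lemma}\label{lem1}
We have $\beta\ge0$ and $\beta^\top\lambda\le1$. For every ITR $\pi$,
\begin{equation}\label{ident}
\cE(\pi)=\E\big[\,|g(X)|\,|\pi(X)-\I\{g(X)>0\}|\,\big],\qquad
\Reg(\pi)=\cE(\pi)+\beta^\top\{\lambda-H(\pi)\}.
\end{equation}
\end{lemma}

A safe rule with second-order regret must therefore approach a binding threshold from below with second-order accuracy. Lowering $\lambda$ by a confidence margin cannot achieve this.

Let $\omega(b)=V(\lambda)+\beta^\top(b-\lambda)-V(b)\ge0$ be the gap between $V$ and its tangent, and fix $\alpha\in[0,1]$.

\begin{condition}[Curvature]\label{c1}
$\omega(b)\le C_1\|b-\lambda\|^{1+\alpha}$ for all $b\ge0$.
\end{condition}

\begin{condition}[Margin]\label{c2}
$\P\{|g(X)|\le t\}\le C_2t^\alpha$ for all $t>0$.
\end{condition}

\begin{condition}[Pointwise errors]\label{c3}
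$\sup_x\E|\hat\tau(x)-\tau(x)|^3\le a_N^3$ and $\sup_x\E\|\hat h(x)-h(x)\|^3\le r_N^3$.
\end{condition}

\begin{lemma}\label{lem2}
Conditions \ref{c1} and \ref{c2} always hold with $\alpha=0$. Under (W1) and (W2), they hold with $\alpha=1$.
\end{lemma}

Condition \ref{c2} is the margin condition used by \citet{Audibert2007}, imposed at one multiplier only. In Condition \ref{c3} the supremum lies outside the expectation, which avoids the logarithm in uniform rates. It also covers (W3): conditionally on the training sample, it holds with $a_N$ and $r_N$ equal to the realized uniform errors.

\section{An Auditing Strategy}\label{sec4}

\subsection{Estimation Procedure}

Given $\hat\tau:\mathcal X\to[-1,1]$ and $\hat h:\mathcal X\to[0,1]^m$, consider the plug-in rules
\[
\pi_\gamma(x)=\min\big[1,\,N\{\hat\tau(x)-\gamma^\top\hat h(x)\}_+\big],\qquad\gamma\in[0,\infty)^m .
\]
The steep ramp replaces an indicator in order to handle ties. Let $\P_0$ denote the average over a held-out sample, and let $\Phi(u)=\int_{-\infty}^u\min(1,Nv_+)\,dv$. For a working threshold $b$ with positive coordinates, the function $\gamma^\top b+\P_0\Phi(\hat\tau-\gamma^\top\hat h)$ is convex, differentiable and coercive on $[0,\infty)^m$. Let $\gamma(b)$ be its minimizer of least Euclidean norm. The first-order conditions at $\gamma=\gamma(b)$ are
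\begin{equation}\label{KKT}
z:=b-\P_0(\pi_\gamma\hat h)\ge0,\qquad\gamma^\top z=0 .
\end{equation}
For a single binding constraint, this is the estimating equation of \citet{Wu2025} with the ramp in place of the indicator.

An \emph{audit} of a rule $\pi$ is any estimate of $H(\pi)$ with values in $[-B,B]^m$, where $B\ge1$ is known. Put
\[
\eta=\lambda_0/(2B),\qquad w_k=\eta(1+\eta)^{-k}\quad(k\ge1),
\]
so that $\sum_{k\ge1}w_k=1$. Algorithm \ref{alg} describes the estimator. When an audit finds more harm than the fitted model predicts, later rounds work with a lower threshold, and conversely.

\begin{algorithm}[t]
\caption{The audited ITR}\label{alg}
\emph{Step 1 (splitting).} Form disjoint samples: a training sample and a sample $\mathcal I_0$, each of size $\lfloor N/3\rfloor$, and batches $\mathcal I_1,\dots,\mathcal I_K$ of sizes $n_k=\lfloor N/\{3k(k+1)\}\rfloor$. Here $K$ is the last index with $n_K\ge1$. Let $\P_k$ be the average over $\mathcal I_k$.

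\smallskip
\emph{Step 2 (training).} Fit $\hat\tau$ and $\hat h$ on the training sample, and set $b_1=\lambda$.

\smallskip
\emph{Step 3 (auditing).} For $k=1,\dots,K$:
\begin{itemize}
\item[(1)] set $\pi_k=\pi_{\gamma(b_k)}$, and compute an audit $\hat H_k$ of $\pi_k$ using $\mathcal I_k$;
\item[(2)] set $b_{k+1}=b_k+\eta\{\P_0(\pi_k\hat h)-\hat H_k\}$;
\item[(3)] stop if $\|b_{k+1}-\lambda\|>\lambda_0/2$.
\end{itemize}

\emph{Step 4 (averaging).} With $J$ the last round carried out, return $\hat\pi=\sum_{k\le J}w_k\pi_k$.
\end{algorithm}

If a $\{0,1\}$-valued rule is required, draw $k$ with probability $w_k$ and $y$ uniformly from $(0,1)$. Use the rule $\I\{\hat\tau-\gamma(b_k)^\top\hat h>y/N\}$ if $k\le J$, and treat nobody otherwise. This rule averages to $\hat\pi$, so all bounds in expectation below apply to it as well.

\subsection{Theoretical Analysis}

Let $\xi_k=\hat H_k-H(\pi_k)$ for $k\le J$, and $\xi_k=0$ for $k>J$. We summarize the audits by
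\[
\Bias=\sum_kw_k\E(\xi_k),\qquad v_N^2=\sum_kw_k\E\|\xi_k\|^2 .
\]

\begin{theorem}[Harm and reward of the audited ITR]\label{thm1}
(a) For any fitted functions and any audits, $\E\{H(\hat\pi)\}\le\lambda-\Bias$.

(b) Under Conditions \ref{c1}--\ref{c3}, with $e_N=a_N\vee r_N\vee v_N\vee N^{-1/2}$,
\[
\E\{\cE(\hat\pi)\}\le Ce_N^{1+\alpha},\qquad \E\{\Reg(\hat\pi)\}\le Ce_N^{1+\alpha}+\beta^\top\Bias,
\]
where $C$ depends only on $m,\lambda_0,B,C_1$ and $C_2$.
\end{theorem}

From now on we take $\alpha=1$. With the trivial audit $\hat H_k=\P_0(\pi_k\hat h)$, the threshold never moves, and the proof shows that $v_N^2\le C(r_N^2+N^{-1})$. The first bound in (b) is then the rate of \citet{Wu2025}. The gain comes from audits with a small nonnegative bias. These make $\hat\pi$ safe, and their noise costs only its variance.

For the bound \eqref{FH}, let $\hat\tau$ and $\hat h$ be obtained by plugging in $[0,1]$-valued regression estimators $\hat\mu_0,\hat\mu_1$. Put $\sigma=\mu_0+\mu_1-1$ and $\hat S=\I(\hat\mu_0+\hat\mu_1\le1)$. When the propensity score is known, take $B=1/\epsilon$ and
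\begin{equation}\label{audit}
\hat H_k=\P_k\Big[\pi_k(X)\Big\{\hat S(X)\frac{(1-A)Y}{p_0(X)}+\{1-\hat S(X)\}\frac{A(1-Y)}{p_1(X)}\Big\}\Big].
\end{equation}
As \citet{Kallus2022} observed, choosing the wrong term in the minimum \eqref{FH} can only overstate harm, and the overstatement is of second order under a margin condition at the kink.

\begin{condition}[Margin at the kink]\label{c4}
$\P\{0<|\sigma(X)|\le t\}\le C_4t$ for all $t>0$.
\end{condition}

Since $\tau+2h=1-|\sigma|$, Condition \ref{c4} follows from (W2) at $\gamma=-2$. If (W2) is read as referring to $\gamma\ge0$ only, it is an additional assumption. Theorem \ref{thm3} shows that it cannot be dropped.

\begin{theorem}[Randomized trials]\label{thm2}
Let the outcomes be binary, and use the audit \eqref{audit}.

(a) For every distribution and all $\hat\mu_0,\hat\mu_1$, the rule $\hat\pi$ is safe. Moreover, $\P\{H(\hat\pi)>\lambda+t\}\le\exp(-cNt^2)$ for all $t>0$, where $c$ depends only on $\lambda$ and $\epsilon$.

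(b) Suppose that Conditions \ref{c1} and \ref{c2} hold and that $\sup_{a,x}\E|\hat\mu_a(x)-\mu_a(x)|^3\le\bar r_N^3\le1$. Then $\E\{\cE(\hat\pi)\}\le C(\bar r_N^2+N^{-1})$ and $\E\{\Reg(\hat\pi)\}\le C(\bar r_N+N^{-1})$. If Condition \ref{c4} also holds, then
\[
R(\pi^\dag)-\E\{R(\hat\pi)\}\le C(\bar r_N^2+N^{-1}).
\]
\end{theorem}

Thus the rate previously known for the utility holds for the reward, with no violation of \eqref{safe}. When the regressions converge at the parametric rate, the reward regret is $O(N^{-1})$.

\section{Optimal Rates in Trials and Observational Studies}\label{sec5}

We keep binary outcomes and the bound \eqref{FH}. Let $\Sigma(s,L)$ be the H\"older class on $[0,1]^d$: derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of that order are $(s-\lceil s\rceil+1)$-H\"older with constant $L$. Let $\cP_0$ consist of the distributions satisfying Assumption \ref{as1} for which
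\begin{itemize}
\item $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$;
\item $\mu_0,\mu_1\in\Sigma(s,L)$ and $p_1\in\Sigma(s',L)$;
\item Conditions \ref{c1} and \ref{c2} hold with $\alpha=1$ and $C_1=C_2=L$.
\end{itemize}
By convention, $s'=0$ imposes nothing on $p_1$ beyond overlap, and $s'=\infty$ denotes a trial with $p_1\equiv1/2$. Let $\cP_1\subset\cP_0$ be the subclass in which Condition \ref{c4} holds with $C_4=L$. Define
\[
\mathcal R_N(\cP)=\inf_{\hat\pi}\,\sup_{\P\in\cP}\E\{\Reg(\hat\pi)\},
\]
where the infimum is over all estimators that are safe at every distribution in $\cP$.

\begin{theorem}[Minimax rates]\label{thm3}
Let $d\ge1$, $s>0$, $s'\in[0,\infty]$ and $\lambda\in(0,1/4)$. Let $L$ be sufficiently large, depending on these quantities.

(a) If $s'\ge s(d-2s)/(d+2s)$, then $\mathcal R_N(\cP_1)\asymp N^{-2s/(2s+d)}$.

(b) If $s'<s(d-2s)/(d+2s)$, then $\mathcal R_N(\cP_1)=N^{-(s+s')/d+o(1)}$.

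(c) For every $s'$, $\mathcal R_N(\cP_0)=N^{-s/(2s+d)+o(1)}$.

(d) For every $s'$, the minimax value of $\E\{\cE(\hat\pi)\}$ over either class is of exact order $N^{-2s/(2s+d)}$, whether or not safety is required.

\noindent For given $(s,s',L)$, one safe version of Algorithm \ref{alg} attains all the upper bounds, without the $o(1)$ terms.
\end{theorem}

The condition in (a) is equivalent to $(s+s')/d\ge2s/(2s+d)$. It holds for every propensity score when $s\ge d/2$. For $s>d/2$, exact safety and a regret of smaller order than $N^{-1/2}$ are therefore possible without modeling the treatment assignment at all.

On H\"older classes, the theorem of \citet{Wu2025} gives the excess risk $(\log N/N)^{2s/(2s+d)}$. Part (d) removes the logarithm and shows that the resulting rate is optimal on our classes. Parts (b) and (c) exhibit two difficulties that the excess risk does not detect: rough confounding and mass near the kink.

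For $s'<\infty$, the audit is a doubly robust average whose nuisance estimators are undersmoothed and fitted on separate samples. These ideas come from \citet{Newey2018} and from the polynomial matching estimators of \citet{Holzmann2024}. For the lower bounds in (b) and (c), we show that a safe ITR with small regret yields a nearly unbiased estimator of a harm functional. We then use moment-matching mixtures, in the tradition of \citet{Lepski1999} and \citet{Robins2009}. Part (b) exploits a rough covariate density, which \citet{Aronow2026} and \citet{Hou2026} have shown to slow other estimation problems.

\section{Expert Knowledge and Non-Binary Outcomes}\label{sec6}

In this section the propensity score is known and $B=1/\epsilon$.

Suppose first that the outcomes are binary and are known to be nonnegatively correlated given $X$. The harm bound then improves to $h=\mu_0(1-\mu_1)$ \citep{Wu2025}. Take $\hat h=\hat\mu_0(1-\hat\mu_1)$ and
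\[
\hat H_k=\P_k\big[\pi_k\{(1-\hat\mu_1)(1-A)Y/p_0+\hat\mu_0A(1-Y)/p_1-\hat h\}\big].
\]

\begin{proposition}\label{prop1}
Suppose that Conditions \ref{c1} and \ref{c2} hold for this $h$, and let $\bar r_N$ be as in Theorem \ref{thm2}. Then $\E\{H(\hat\pi)\}\le\lambda+\bar r_N^2$ and $\E\{\Reg(\hat\pi)\}\le C(\bar r_N^2+N^{-1})$.
\end{proposition}

Here Condition \ref{c4} is not needed, but the constraint holds only up to a second-order term.

Next, let the outcomes lie in a closed set $\mathcal Y\subset[0,1]$. Put $c_1(y,y')=\I(y>y')$ and $c_2(y,y')=(y-y')_+$. The harm rate and the harm quantity of $\pi$ are $\E[\pi(X)c_j\{Y(0),Y(1)\}]$ for $j=1,2$. Because $c_j(y,y')\le c_j(y,t)+c_j(t,y')$ for every $t$, they are bounded by the coordinates of $H(\pi)$ when
\[
h_j(x)=\inf_{t\in\mathcal Y}\psi_j(x,t),\qquad\psi_j(x,t)=\E[c_j\{Y(0),t\}+c_j\{t,Y(1)\}\mid X=x].
\]
For $j=1$ this is the bound of \citet{Makarov1982}; see \citet{Ji2023} for the use of such dual bounds with fitted models. Given $\mathcal Y$-valued functions $\hat t_1,\hat t_2$ fitted on the training sample, let the $j$th coordinate of $\hat H_k$ be
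\[
\P_k\big[\pi_k\{(1-A)c_j(Y,\hat t_j)/p_0+A\,c_j(\hat t_j,Y)/p_1\}\big].
\]

\begin{proposition}\label{prop2}
The rule $\hat\pi$ is safe for both constraints, for all fitted functions. Under Conditions \ref{c1}--\ref{c3},
\[
\E\{\Reg(\hat\pi)\}\le C(a_N^2+r_N^2+N^{-1}+\zeta_N),\qquad\zeta_N=\max_j\E[\psi_j\{X,\hat t_j(X)\}-h_j(X)].
\]
Suppose further that $\mathcal Y$ is finite, that $\hat t_j(x)$ minimizes an estimator $\hat\psi_j(x,\cdot)$ with $\sup_{x,t}\E|\hat\psi_j(x,t)-\psi_j(x,t)|^3\le r_N^3$, and that $\P\{0<\psi_j(X,t)-h_j(X)\le u\}\le Cu$ for all $j,t$ and $u>0$. Then $\zeta_N\le Cr_N^2$.
\end{proposition}

\section{Conclusion}\label{sec7}

Auditing a plug-in rule turns a guarantee on a Lagrangian utility into separate guarantees on harm and reward. Over H\"older classes, the resulting reward regret has the best exponent that any safe rule can attain.

The results have limits. Safety in the sense of \eqref{safe} averages over the sample, so the harm of the realized rule fluctuates, by order $N^{-1/2}$ above the threshold in a trial. In observational studies, our exactly safe audit uses the smoothness parameters of the class. Parts (b) and (c) of Theorem \ref{thm3} leave subpolynomial factors undetermined. Finally, we have not optimized constants or studied numerical performance.

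\newpage
\begin{center}\bf\Large Supplementary Material\end{center}
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Technical Proofs}

We repeatedly use $n_k\ge N/(12k^2)$ for $k\le K$, and $K>(N/3)^{1/2}-2$. Since the weights decay geometrically, these give, for each fixed $t>0$,
\begin{equation}\label{sums}
\sum_{k\le K}w_kn_k^{-t}\le CN^{-t},\qquad(1+\eta)^{-K}\le C/N .
\end{equation}
Let $\cF_k$ be generated by the training sample and $\mathcal I_0,\dots,\mathcal I_k$. The event $\{k\le J\}$, and the rule $\pi_k$ on that event, are $\cF_{k-1}$-measurable.

\subsection{Proofs of Lemmas \ref{lem1} and \ref{lem2}}

\begin{proof}[Proof of Lemma \ref{lem1}]
Monotonicity of $V$ gives $\beta\ge0$, and the supergradient inequality at $b=0$ gives $\beta^\top\lambda\le V(\lambda)-V(0)\le1$. For any $\pi$,
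\[
R(\pi)\le V\{H(\pi)\}\le V(\lambda)+\beta^\top\{H(\pi)-\lambda\}.
\]
At $\pi=\pi^\dag$, this and feasibility force $\beta^\top H(\pi^\dag)=\beta^\top\lambda$, which yields the second identity in \eqref{ident}. The display then shows that $\pi^\dag$ maximizes $U$. Hence $U(\pi^\dag)=\E\{g(X)_+\}$, which yields the first identity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
Let $t=\|b-\lambda\|/\lambda_0$. If $t\le1$, then $b\ge(1-t)\lambda$, so $V(b)\ge(1-t)V(\lambda)$ by concavity. Thus $V(\lambda)-V(b)\le t$, and this is trivial for $t>1$. Also $\beta^\top(b-\lambda)\le t$, because $\sum_j\beta_j\le1/\lambda_0$. Hence
\begin{equation}\label{lip}
\omega(b)\le2\|b-\lambda\|/\lambda_0 .
\end{equation}
This proves the claim for $\alpha=0$, and shows that Condition \ref{c1} need only be checked near $\lambda$.

For $\gamma\ge0$, the rule $\I\{\tau>\gamma h\}$ maximizes $R-\gamma H$, so $\gamma$ is a supergradient of $V$ at $H(\I\{\tau>\gamma h\})$. By (W1) and the inverse function theorem, each $b$ near $\lambda$ has this form with $|\gamma-\beta|\le C|b-\lambda|$. Then $V(\lambda)\le V(b)+\gamma(\lambda-b)$, so $\omega(b)\le(\beta-\gamma)(b-\lambda)\le C(b-\lambda)^2$. Condition \ref{c2} follows from (W2) at $\gamma=\beta$.
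\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

The first lemma compares a plug-in rule with the optimal rule at its own harm level. This avoids any analysis of the estimated multiplier. Put
\[
\bar e(x)=|\hat\tau(x)-\tau(x)|+2\|\hat h(x)-h(x)\|/\lambda_0,\qquad\Gamma=\E_X\{(2\bar e-|g|)_+\}.
\]

\begin{lemma}\label{s1}
Let every coordinate of $b$ be at least $\lambda_0/2$. Let $\gamma=\gamma(b)$, and let $z$ be as in \eqref{KKT}. Then
\[
\cE(\pi_\gamma)+\beta^\top z\le3\,\omega\{H(\pi_\gamma)+z\}+\Gamma+2/N .
\]
\end{lemma}

\begin{proof}
By \eqref{KKT}, $\gamma^\top b=\P_0(\pi_\gamma\gamma^\top\hat h)\le\P_0(\pi_\gamma\hat\tau)\le1$. Hence $\sum_j\gamma_j\le2/\lambda_0$, and $\hat\tau-\gamma^\top\hat h$ is within $\bar e$ of $\tau-\gamma^\top h$.

Let $b'=H(\pi_\gamma)+z$, let $\pi'$ attain $V(b')$, and write $D=\cE(\pi_\gamma)+\beta^\top z$. By \eqref{ident},
\begin{equation}\label{two}
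\cE(\pi')\le\omega(b'),\qquad D=\omega(b')+R(\pi')-R(\pi_\gamma).
\end{equation}
We have $\gamma^\top\{H(\pi')-H(\pi_\gamma)\}\le\gamma^\top z=0$. The definition of $\pi_\gamma$ also gives $(\pi'-\pi_\gamma)(\hat\tau-\gamma^\top\hat h)\le1/N$ pointwise. Therefore
\begin{align*}
R(\pi')-R(\pi_\gamma)&\le\E_X\{(\pi'-\pi_\gamma)(\tau-\gamma^\top h)\}\le N^{-1}+\E_X(|\pi'-\pi_\gamma|\,\bar e)\\
&\le N^{-1}+\tfrac12\E_X(|\pi'-\pi_\gamma|\,|g|)+\tfrac12\Gamma
\le N^{-1}+\tfrac12\{\cE(\pi')+\cE(\pi_\gamma)+\Gamma\}.
\end{align*}
The last step uses the triangle inequality and \eqref{ident}. With \eqref{two} and $\cE(\pi_\gamma)\le D$, we obtain $D\le\frac32\omega(b')+\frac12D+\frac12\Gamma+N^{-1}$, as required.
\end{proof}

\begin{lemma}\label{s2}
Let $G$ be a fixed function and $\mathcal X'$ a fixed set with $\P\{X\in\mathcal X',|G(X)|\le t\}\le C_0t^\alpha$ for all $t>0$, where $\alpha\in[0,1]$. Let $Z\ge0$ be a random function, independent of $X$, with $\sup_x\E\{Z(x)^3\}\le u^3$. Then
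\[
\E[Z(X)\,\I\{X\in\mathcal X',\,|G(X)|\le Z(X)\}]\le2C_0u^{1+\alpha}.
\]
\end{lemma}

\begin{proof}
Given $X=x\in\mathcal X'$, the expectation is at most $\min\{u,u^3/G(x)^2\}$. The integral of this bound over $\mathcal X'$ is at most
\[
\int_0^u\P\{X\in\mathcal X',\,G(X)^2\le u^3/y\}\,dy\le C_0\int_0^u(u^3/y)^{\alpha/2}dy\le2C_0u^{1+\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
(a) Put $W_k=(1+\eta)^{-k}$ and $z_k=b_k-\P_0(\pi_k\hat h)\ge0$. The update reads $b_{k+1}=(1+\eta)b_k-\eta(z_k+\hat H_k)$. Multiplying by $W_k$ gives
\[
W_kb_{k+1}=W_{k-1}b_k-w_k(z_k+\hat H_k).
\]
Summing over $k\le J$, we obtain the identity
\begin{equation}\label{ledger}
\lambda-H(\hat\pi)=W_Jb_{J+1}+\sum_{k\le J}w_kz_k+\sum_kw_k\xi_k .
\end{equation}
For $k\le J$ we have $\|b_k-\lambda\|\le\lambda_0/2$, so every coordinate of $b_k$ is at least $\lambda_0/2$. One update lowers a coordinate by at most $\eta B=\lambda_0/2$. Hence $b_{J+1}\ge0$, and taking expectations in \eqref{ledger} proves (a).

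(b) One update moves a coordinate by at most $2\eta B=\lambda_0$. Thus $\|b_{J+1}-\lambda\|\le3\lambda_0/2$ and $\beta^\top b_{J+1}\le5/2$. Since $\cE$ is affine, $\sum_{k\le J}w_k=1-W_J$ and $\cE(0)\le1$, we also have $\cE(\hat\pi)\le\sum_{k\le J}w_k\cE(\pi_k)+W_J$. Define
\[
T=\sum_{k\le J}w_k\{\cE(\pi_k)+\beta^\top z_k\}+4W_J .
\]
Then $\cE(\hat\pi)\le T$, and \eqref{ident} and \eqref{ledger} give $\Reg(\hat\pi)\le T+\beta^\top\sum_kw_k\xi_k$. It remains to prove $\E(T)\le Ce_N^{1+\alpha}$.

First, let $\Delta=\sup_\gamma\|\P_0(\pi_\gamma\hat h)-H(\pi_\gamma)\|$. We can write
\[
\pi_\gamma\hat h_j=\int_0^1\!\!\int_0^1\I\{N(\hat\tau-\gamma^\top\hat h)>y,\ \hat h_j>y'\}\,dy\,dy' .
\]
Given the training sample, these sets are intersections of two half-spaces in $(\hat\tau,\hat h)\in\mathbb R^{m+1}$, so their VC dimension is bounded in terms of $m$. For such a class, the expected squared uniform deviation of an empirical measure on $n$ points is at most $C/n$ \citep[Theorems 2.6.4 and 2.14.1]{vdVW}. Replacing $\hat h$ by $h$ adds at most $\E_X\|\hat h-h\|$. Hence $\E(\Delta^2)\le C(N^{-1}+r_N^2)$.

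Second, put $y_k=\Delta+\|\xi_k\|$ and $S_k=\eta\sum_{l<k}y_l$ for all $k\ge1$. Then $\|b_k-\lambda\|\le S_k$ for $k\le J+1$. Moreover,
\[
w_k^{1/2}S_k=\sum_{l<k}\eta(1+\eta)^{-(k-l)/2}\,w_l^{1/2}y_l .
\]
This is a convolution with a kernel of total mass $1+(1+\eta)^{1/2}\le\sqrt5$. Young's inequality gives $\sum_kw_kS_k^2\le5\sum_kw_ky_k^2$, whose expectation is at most $Ce_N^2$. By Jensen's inequality,
\begin{equation}\label{drift}
\E\Big\{\sum_{k\ge1}w_k(S_k+\Delta)^{1+\alpha}\Big\}\le Ce_N^{1+\alpha}.
\end{equation}

Third, for $k\le J$ we have $\|H(\pi_k)+z_k-\lambda\|\le S_k+\Delta$. Lemma \ref{s1} and Condition \ref{c1} give
\[
\cE(\pi_k)+\beta^\top z_k\le3C_1(S_k+\Delta)^{1+\alpha}+\Gamma+2/N .
\]
Lemma \ref{s2}, with $G=g$ and $Z=2\bar e$, gives $\E(\Gamma)\le Ce_N^{1+\alpha}$.

Finally, if $J<K$, then $S_{J+1}>\lambda_0/2$, so $W_J=(1+\eta)w_{J+1}/\eta\le Cw_{J+1}S_{J+1}^{1+\alpha}$. If $J=K$, then $W_J\le C/N$ by \eqref{sums}. Combining these bounds with \eqref{drift} and $N^{-1}\le e_N^{1+\alpha}$ completes the proof.
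\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}
Let $\tilde h=\hat S\mu_0+(1-\hat S)(1-\mu_1)$ and $\hat\sigma=\hat\mu_0+\hat\mu_1-1$. Selecting the wrong term in \eqref{FH} costs $|\sigma|$, and can happen only if $|\sigma|\le|\hat\sigma-\sigma|$. Hence
\begin{equation}\label{kink}
0\le\tilde h-h\le|\hat\sigma-\sigma|\,\I(0<|\sigma|\le|\hat\sigma-\sigma|).
\end{equation}
Given $\cF_{k-1}$ and on $\{k\le J\}$, the audit averages $n_k$ independent variables in $[0,B]$ with mean $\E_X(\pi_k\tilde h)$. So $\E(\xi_k\mid\cF_{k-1})\ge0$, and Theorem \ref{thm1}(a) gives safety. By \eqref{ledger},
\[
H(\hat\pi)-\lambda\le\sum_{k\le K}w_k\{\E(\xi_k\mid\cF_{k-1})-\xi_k\}.
\]
By Hoeffding's lemma, these martingale differences are conditionally sub-Gaussian with variance proxies $w_k^2B^2/(4n_k)$. The proxies sum to at most $C/N$, and the Chernoff bound completes (a).

For (b), Condition \ref{c3} holds with $a_N=r_N=2\bar r_N$. Write $\zeta_N=\E\{\tilde h(X)-h(X)\}$. By \eqref{kink} and Lemma \ref{s2},
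\begin{equation}\label{slack}
\E[\{\tilde h(X)-h(X)\}^2]\le4\bar r_N^2,\qquad\zeta_N\le2\bar r_N,\qquad\zeta_N\le8C_4\bar r_N^2\ \text{ under Condition \ref{c4}}.
\end{equation}
Thus $v_N^2\le\sum_{k\le K}w_k(B^2/n_k+4\bar r_N^2)\le C(N^{-1}+\bar r_N^2)$ and $0\le\Bias\le\zeta_N$. Theorem \ref{thm1}(b) gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}: Upper Bounds}

\begin{lemma}\label{s3}
Let $(X_i,Z_i,Y_i)$, $i\le n$, be independent copies of $(X,Z,Y)\in[0,1]^d\times\{0,1\}\times[0,1]$. Suppose that $X$ has density at least $1/L$, that $\P(Z=1\mid X)\ge\epsilon$, and that $\mu(x)=\E(Y\mid X=x,Z=1)$ belongs to $\Sigma(s,L)$. There are estimators $\tilde\mu$ and $\hat\mu$, with $|\tilde\mu|\le C$ and $0\le\hat\mu\le1$, such that
\begin{itemize}
\item[(i)] $\sup_x|\E\{\tilde\mu(x)\}-\mu(x)|\le Cn^{-s/d}$;
\item[(ii)] $\E[\{\int u(\tilde\mu-\mu)\,dx\}^2]\le C(\sup|u|)^2(n^{-1}+n^{-2s/d})$ for every fixed bounded function $u$;
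\item[(iii)] $\sup_x\E|\hat\mu(x)-\mu(x)|^t\le C_tn^{-ts/(2s+d)}$ for every $t\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose points in $(0,1)^d$ that are unisolvent for polynomials of degree at most $\lceil s\rceil-1$. By continuity, they have small disjoint cubic neighborhoods such that any selection of one point from each is unisolvent, with Lagrange polynomials uniformly bounded on $[0,1]^d$. Call a dyadic cube \emph{usable} if each of these neighborhoods, rescaled to that cube, contains an $X_i$ with $Z_i=1$.

Among the dyadic cubes containing $x$ with side at least $n^{-1/d}$, take the smallest usable one, and let $\varrho(x)$ be its side. Select the first observation with $Z_i=1$ in each of its neighborhoods, interpolate their outcomes, and let $\tilde\mu(x)$ be the value of the interpolant at $x$. If there is no such cube, set $\tilde\mu(x)=0$ and $\varrho(x)=2$. Then $|\tilde\mu|\le C$. For $n^{-1/d}\le2^{-l}\le1$ we have $\P\{\varrho(x)>2^{-l}\}\le C\exp(-cn2^{-ld})$. Summing over $l$ gives $\E\{\varrho(x)^t\}\le C_tn^{-t/d}$ for all $t>0$.

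Condition on all $(X_i,Z_i)$. Interpolation reproduces the Taylor polynomial of $\mu$, so the conditional bias of $\tilde\mu(x)$ is at most $C\varrho(x)^s$ in absolute value. This gives (i) and the term $n^{-2s/d}$ in (ii). The conditional covariance of $\tilde\mu(x)$ and $\tilde\mu(x')$ is bounded, and vanishes unless their cubes share an observation. In that case the cubes are nested, so $\|x-x'\|\le\varrho(x)\vee\varrho(x')$. The conditional variance of $\int u\tilde\mu$ is therefore at most $C(\sup|u|)^2\int\varrho(x)^d\,dx$. Taking expectations proves (ii).

For (iii), compute $\tilde\mu$ on as many disjoint groups of size $\lceil n^{d/(2s+d)}\rceil$ as possible, average the results, and truncate to $[0,1]$. There are at least $cn^{2s/(2s+d)}$ groups, so (i) and Hoeffding's inequality give the claim.
\end{proof}

\begin{lemma}\label{s4}
For $s'<\infty$, there is an estimator $\tilde q_a$ based on $n$ observations such that $|\tilde q_a|\le C$ and $\sup_x|1-p_a(x)\E\{\tilde q_a(x)\}|\le Cn^{-s'/d}$ on $\cP_0$.
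\end{lemma}

\begin{proof}
Let $D=\lceil2s'/d\rceil$. If $s'=0$ or $n\le D$, take $\tilde q_a=0$. Otherwise form $D+1$ disjoint subsamples of size $\lfloor n/(D+1)\rfloor$, and apply Lemma \ref{s3} with $Z=1$, outcome $\I(A=a)$ and smoothness $s'$. One subsample gives $\hat p$ as in (iii), which we truncate below at $\epsilon$. The others give $\tilde p_1,\dots,\tilde p_D$ as in (i), with common mean $\bar p$. Set
\[
\tilde q_a=\hat p^{-1}\sum_{j=0}^D\prod_{i=1}^j(1-\tilde p_i/\hat p),
\]
which is bounded. Given $\hat p$, its mean is $F(\bar p)$, where $F(y)=\hat p^{-1}\sum_{j=0}^D(1-y/\hat p)^j$. The function $F$ is Lipschitz on bounded sets, uniformly in $\hat p$, and $1-p_aF(p_a)=(1-p_a/\hat p)^{D+1}$. Hence, at each $x$,
\[
|1-p_a\E(\tilde q_a)|\le C|\bar p-p_a|+C\,\E|\hat p-p_a|^{D+1}\le Cn^{-s'/d},
\]
because $(D+1)s'/(2s'+d)\ge s'/d$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
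Fit $\hat\mu_a$ by Lemma \ref{s3}(iii) with $Z=\I(A=a)$, so that $\bar r_N\le CN^{-s/(2s+d)}$. For $s'=\infty$, apply Theorem \ref{thm2}.

Let $s'<\infty$. If $n_k<3$, put $\hat H_k=1$. Otherwise form three parts of $\mathcal I_k$ of size $\lfloor n_k/3\rfloor$. Compute $\tilde\mu_0,\tilde\mu_1$ on the first part and $\tilde q_0,\tilde q_1$ on the second, and define
\[
Y_a^*=\tilde\mu_a(X)+\I(A=a)\tilde q_a(X)\{Y-\tilde\mu_a(X)\}.
\]
Let $\hat H_k$ be the average of $\pi_k\{\hat SY_0^*+(1-\hat S)(1-Y_1^*)\}$ over the third part, plus $C_*n_k^{-(s+s')/d}$.

Given the first two parts, $\E(Y_a^*\mid X)-\mu_a=(\tilde\mu_a-\mu_a)(1-p_a\tilde q_a)$. At each $x$ the two factors are independent. By Lemmas \ref{s3}(i) and \ref{s4}, the mean of their product is at most $Cn_k^{-(s+s')/d}$ in absolute value. Take $C_*$ to be this constant, which depends only on $(s,s',d,L,\epsilon)$. The audit is then bounded by a known $B$. On $\{k\le J\}$,
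\begin{align*}
0\le\E(\hat H_k\mid\cF_{k-1})-\E_X(\pi_k\tilde h)&\le Cn_k^{-(s+s')/d},\\
\E[\{\hat H_k-\E_X(\pi_k\tilde h)\}^2\mid\cF_{k-1}]&\le C(n_k^{-1}+n_k^{-2s/d}).
\end{align*}
For the second line, the sampling variance of the third part is at most $C/n_k$, and the squared offset is at most $Cn_k^{-2s/d}$. The remaining error consists of two integrals of $\tilde\mu_a-\mu_a$ against bounded weights. These weights are fixed given $\cF_{k-1}$ and the second part, so Lemma \ref{s3}(ii) applies. Both lines are trivial when $n_k<3$.

By \eqref{sums}, \eqref{kink} and \eqref{slack},
\[
0\le\Bias\le CN^{-(s+s')/d}+\zeta_N,\qquad v_N^2\le CN^{-2s/(2s+d)}.
\]
Theorem \ref{thm1} shows that $\hat\pi$ is safe on $\cP_0$, that $\E\{\cE(\hat\pi)\}\le CN^{-2s/(2s+d)}$, and that
\[
\E\{\Reg(\hat\pi)\}\le C\{N^{-2s/(2s+d)}+N^{-(s+s')/d}+\zeta_N\}.
\]
By \eqref{slack}, $\zeta_N\le CN^{-2s/(2s+d)}$ on $\cP_1$ and $\zeta_N\le CN^{-s/(2s+d)}$ on $\cP_0$. All four upper bounds follow.
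\end{proof}

\subsection{Proof of Theorem \ref{thm3}: Lower Bounds}

Throughout, $N$ is large. The next lemma is used to check membership in the classes.

\begin{lemma}\label{s5}
Let $m=1$, let $\beta\ge0$ be any number, and put $g=\tau-\beta h$. Suppose that $H(\I\{g>0\})=\lambda$ and $h\ge c$, and that for $0<t\le c$,
\[
\P(|g|\le t)\le t/c,\qquad\P(0<g\le t)\ge ct,\qquad\P(-t\le g<0)\ge ct .
\]
Then $\beta$ is a supergradient of $V$ at $\lambda$, and Conditions \ref{c1} and \ref{c2} hold with $\alpha=1$ and constants depending only on $c$ and $\lambda$.
\end{lemma}

\begin{proof}
The rule $\I\{g>0\}$ maximizes $R-\beta H$ and has harm $\lambda$, which proves the first claim. Condition \ref{c2} is immediate. Let $0<|b-\lambda|\le c^3$ and $t=|b-\lambda|/c^2$. The integral of $h$ over each of $\{0<g\le t\}$ and $\{-t\le g<0\}$ is at least $|b-\lambda|$. Changing the treatment probability on one of these sets therefore gives a rule $\pi$ with $H(\pi)=b$. By \eqref{ident}, $\omega(b)\le\cE(\pi)\le t^2/c$. For $|b-\lambda|>c^3$, use \eqref{lip}.
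\end{proof}

Put $h_0=2\lambda$ and $\tau_0=1/2-h_0>0$. Fix a smooth even function $G$ on $\mathbb R$ that is nonincreasing on $[0,1/2]$ and satisfies
\[
G(u+1/2)=-G(u),\qquad G=1\text{ on }[0,1/8],\qquad G(u)=1/4-u\text{ on }[3/16,5/16].
\]
All constructions perturb the following base model, where $\vartheta\in\{\tau_0/2,\tau_0\}$:
\[
X\text{ uniform},\qquad p_1=1/2,\qquad\mu_0=h_0,\qquad\mu_1(x)=1/2+\vartheta G(x_1).
\]
In this model $\sigma=\vartheta G-\tau_0\le0$, $h=h_0$ and $\tau=\tau_0+\vartheta G$.

The \emph{core} of a cube is the concentric cube with half its side. A \emph{bump} on a cube is a rescaled copy of one fixed smooth $[0,1]$-valued function that equals one on the core and vanishes near the boundary. A sum of bumps on disjoint cubes of side $\ell$, with coefficients at most $\ell^s$ in absolute value, has bounded $s$-H\"older norm.

\begin{proof}[Proof of the lower bounds in (a) and (d)]
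We use Assouad's method, as in \citet{Audibert2007}, with paired perturbations that keep $\beta$ fixed. Let $\vartheta=\tau_0/2$, $\ell=1/\lceil N^{1/(2s+d)}\rceil$ and $\delta=c_0\ell^s$, where $c_0$ is a small constant. For a sign vector $\theta$, replace $\mu_1$ by $1/2+g_\theta$, where
\[
g_\theta(x)=\vartheta G_*(x_1)+\delta\sum_j\theta_j\phi_j(x)\quad\text{for }x_1\le1/2,
\]
and $g_\theta(x)=-g_\theta(x_1-1/2,x_2,\dots,x_d)$ for $x_1>1/2$. We choose $G_*$, $\phi_j$ and sets $E_j$ as follows.

\emph{Case $s>1$.} Let $G_*=G$. Tile the slab $|x_1-1/4|\le\ell/2$ by cubes of side $\ell$, with bumps $\phi_j$. Since $\delta/\ell\to0$, we have $\partial_1g_\theta\in[-3\vartheta/2,-\vartheta/2]$ on $|x_1-1/4|\le1/16$, where $g_\theta$ runs from $\vartheta/16$ to $-\vartheta/16$. On the rest of $\{x_1\le1/2\}$, $|g_\theta|\ge\vartheta/16$. Let $E_j$ be the part of the $j$th core where $|x_1-1/4|\le\delta/(2\vartheta)$.

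\emph{Case $s\le1$.} Let $\ell'=\ell\lceil\ell^{s-1}\rceil\in[\ell^s,2\ell^s]$ and $G_*=\mathrm{sign}(G)(|G|-\ell')_+$, which is Lipschitz. Tile the slab $|x_1-1/4|\le\ell'$ by cubes of side $\ell$ with centers $x^{(j)}$, and let $\phi_j(x)=(1-2\|x-x^{(j)}\|/\ell)_+$. The perturbation is bounded by $\delta$ and has Lipschitz constant $2\delta/\ell$, so its $s$-H\"older norm is bounded. The slab contributes at most $2\ell'dt/\delta\le4dt/c_0$ to $\P(|g_\theta|\le t)$. On its two sides, $g_\theta$ leaves zero linearly with opposite signs. Let $E_j$ be the $j$th core.

In both cases $\sigma\le-\tau_0/4$, so $h=h_0$ and Condition \ref{c4} holds. With $\beta=\tau_0/h_0$ we have $g=g_\theta$, and antisymmetry gives $H(\I\{g>0\})=h_0/2=\lambda$. Lemma \ref{s5} applies uniformly in $\theta$ and $N$, so these distributions lie in $\cP_1$ for large $L$. Moreover, $\theta_jg_\theta\ge\delta/2$ on $E_j$, and the sets $E_j$ have total volume at least $c\delta$. By \eqref{ident},
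\[
\cE(\hat\pi)\ge\frac\delta2\sum_j\int_{E_j}|\hat\pi(x)-\I(\theta_j=1)|\,dx .
\]
Two sample laws that differ in one sign have Kullback--Leibler divergence at most $CN\ell^d\delta^2\le Cc_0^2$. For small $c_0$, their total variation distance is at most $1/2$. If they differ in $\theta_j$, the two expectations of $|\hat\pi(x)-\I(\theta_j=1)|$ therefore sum to at least $1/2$. Averaging over $\theta$ gives
\[
\max_\theta\E_\theta\{\cE(\hat\pi)\}\ge c\delta^2\ge cN^{-2s/(2s+d)}
\]
for every estimator. This proves the lower bound in (d). For a safe estimator, \eqref{ident} gives $\E\{\Reg(\hat\pi)\}\ge\E\{\cE(\hat\pi)\}$, which proves the lower bound in (a).
\end{proof}

\begin{proof}[Proof of the lower bounds in (b) and (c)]
\emph{Step 1: the distributions.} Let $1/\ell$ be a large multiple of $16$, and put $\delta=\ell^s$. Tile $Q=\{x:x_1\le1/8\}$ by cubes of side $\ell$, and group them into $M=\ell^{-d}/16$ pairs. Let $\phi$ be the sum of their bumps. For $\theta\in[-1,1]^M$, let $\chi$ equal $\theta_j$ on the first cube of pair $j$, $-\theta_j$ on the second, and zero outside $Q$. We keep $\mu_1$ as in the base model. Write $f$ for the density of $X$, and define
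\[
\Theta=\int_Q(h-h_0)f\,dx .
\]

For (b), take $\vartheta=\tau_0/2$, $\delta'=\ell^{s'}/2$, and
\[
\mu_0=h_0+\frac{\delta\phi\chi}{2+\chi},\qquad\frac1{p_0}=2+\frac{\delta'\phi\chi}{2+\chi},\qquad f=1+\frac\chi2+\frac{\delta'\phi\chi}4 .
\]
Then $f\in[3/8,13/8]$, each pair has probability $2\ell^d$, and $p_0\in[6/13,2/3]$. The H\"older conditions hold because $\chi$ is constant on each cube and $\phi$ vanishes near the cube boundaries. Also $\sigma\le-\tau_0/4$, so $h=\mu_0$ and Condition \ref{c4} holds. The functions
\[
f,\qquad fp_0=(2+\chi)/4,\qquad fp_0\mu_0=\{(2+\chi)h_0+\delta\phi\chi\}/4
\]
are affine in $\chi$, and hence so is the joint density of $(X,A,Y)$. Finally,
\[
(h-h_0)f=\frac{\delta\phi\chi}2+\frac{\delta\delta'\phi^2\chi^2}{4(2+\chi)} .
\]
The first term integrates to zero over each pair. Thus, for a constant $c_*>0$ depending only on the bump,
\begin{equation}\label{Theta}
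\Theta=c_*\bar\delta\,M^{-1}\sum_jF(\theta_j),
\end{equation}
with $\bar\delta=\ell^{s+s'}$ and $F(u)=u^2/(4-u^2)$.

For (c), take $\vartheta=\tau_0$, $f=1$, $p_0=1/2$ and $\mu_0=h_0+\delta\phi\chi$. The joint density is again affine in $\chi$. On $Q$ we have $1-\mu_1=h_0$, so $h=h_0+\delta\phi\min(\chi,0)$. Hence \eqref{Theta} holds with another constant $c_*$, with $\bar\delta=\ell^s$ and with $F(u)=-|u|$.

In both cases $h=h_0$ outside $Q$, and $\Theta=O(\delta)$. Put $y=\Theta/(2h_0)$ and $\beta=(\tau_0+\vartheta y)/h_0\ge\tau_0/(2h_0)$. Outside $Q$ we have $g=\vartheta\{G(x_1)-y\}$. On $Q$ we have $g=\vartheta+O(\delta)\ge\vartheta/2$. Therefore
\[
H(\I\{g>0\})=h_0(1/2-2y)+\Theta=\lambda .
\]
Since $G$ is linear near its zeros, Lemma \ref{s5} applies uniformly in $\theta$ and $\ell$. The distributions lie in $\cP_1$ in case (b) and in $\cP_0$ in case (c).

\emph{Step 2: a safe ITR estimates $\Theta$ with small bias.} Define the statistic
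\[
\hat\Theta=\lambda-h_0/8-h_0\int_{Q^c}\hat\pi\,dx ,
\]
which ranges over an interval of length at most one. Since $\P(X\in Q)=1/8$,
\[
\hat\Theta-\Theta=\lambda-H(\hat\pi)-\int_Q(1-\hat\pi)hf\,dx .
\]
The last integral lies in $[0,2\cE(\hat\pi)/\vartheta]$, because $g\ge\vartheta/2$ on $Q$. If $\hat\pi$ is safe, then $\E_\theta\{\cE(\hat\pi)\}$ and $\beta\,\E_\theta\{\lambda-H(\hat\pi)\}$ are both nonnegative, and by \eqref{ident} they sum to $\E_\theta\{\Reg(\hat\pi)\}$. Hence
\begin{equation}\label{unb}
|\E_\theta(\hat\Theta)-\Theta|\le C\,\E_\theta\{\Reg(\hat\pi)\}.
\end{equation}

\emph{Step 3: two priors.} Fix an integer $D$. The function $F$ is not a polynomial on $[-1,1]$, so $1,u,\dots,u^D,F$ are linearly independent there. Thus some finitely supported signed measure annihilates $1,\dots,u^D$ but not $F$. Its normalized positive and negative parts are probability measures $\nu_0,\nu_1$ with equal moments up to order $D$ and different means of $F$. By \eqref{Theta}, the means of $\Theta$ under $\nu_0^{\otimes M}$ and $\nu_1^{\otimes M}$ differ by $c_D\bar\delta$, where $c_D>0$ does not depend on $N$.

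Let TV be the total variation distance between the two resulting mixtures of sample laws. Condition on which pair, if any, contains each $X_i$. The law of these labels does not depend on $\theta$. Given the labels, both mixtures are products over the pairs, and they agree on the observations outside $Q$.

If pair $j$ contains $n$ observations, their likelihood ratio relative to $\theta_j=0$ is
\[
\prod_{i=1}^n(1+\theta_jZ_i)=\sum_{k=0}^n\theta_j^k\Pi_k,
\]
where $\Pi_k$ is the $k$th elementary symmetric polynomial in the $Z_i$. Under $\theta_j=0$, the $Z_i$ are independent and centered. They satisfy $|Z_i|\le\kappa$, with $\kappa=1$ in case (b) and $\kappa=\delta/h_0$ in case (c). By orthogonality, $\E(\Pi_k^2)\le\binom nk\kappa^{2k}$. The terms with $k\le D$ agree under the two priors, so this pair contributes at most $\sum_{k>D}\binom nk^{1/2}\kappa^k$ to the conditional distance. The count $n$ is binomial with parameters $N$ and $2\ell^d$, so $\E\binom nk\le(2N\ell^d)^k$. By Jensen's inequality,
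\[
\mathrm{TV}\le M\sum_{k>D}(2N\ell^d\kappa^2)^{k/2}.
\]

\emph{Step 4: conclusion.} Fix $\iota>0$. Choose $\ell\asymp N^{-(1+\iota)/d}$ in case (b), and $\ell\asymp N^{-(1+\iota)/(2s+d)}$ in case (c). Then $N\ell^d\kappa^2=O(N^{-\iota})$. Both $M$ and $1/\bar\delta$ grow like powers of $N$ that do not depend on $D$. A sufficiently large fixed $D$ therefore gives $\mathrm{TV}=o(\bar\delta)$.

The means of $\hat\Theta$ under the two mixtures differ by at most TV. Integrating \eqref{unb} against the two priors yields
\[
c_D\bar\delta\le2C\sup_\theta\E_\theta\{\Reg(\hat\pi)\}+o(\bar\delta).
\]
Hence $\mathcal R_N(\cP_1)\ge c_\iota N^{-(1+\iota)(s+s')/d}$ for $s'<\infty$, and $\mathcal R_N(\cP_0)\ge c_\iota N^{-(1+\iota)s/(2s+d)}$ for all $s'$. The required size of $L$ does not depend on $\iota$ or $D$. Since $\iota$ is arbitrary, (b) and (c) follow.
\end{proof}

\subsection{Proofs of Propositions \ref{prop1} and \ref{prop2}}

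\begin{proof}[Proof of Proposition \ref{prop1}]
On $\{k\le J\}$, direct expansion gives
\[
\E(\xi_k\mid\cF_{k-1})=\E_X\{\pi_k(\hat\mu_0-\mu_0)(\hat\mu_1-\mu_1)\}.
\]
This is at most one in absolute value, and its absolute value has mean at most $\bar r_N^2$ by the Cauchy--Schwarz inequality. The conditional variance of $\xi_k$ is at most $B^2/n_k$. Hence $|\Bias|\le\bar r_N^2$ and $v_N^2\le\bar r_N^2+C/N$. Condition \ref{c3} holds with $a_N=r_N=2\bar r_N$, and Theorem \ref{thm1} gives both claims.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
Let $G_{j,t}(x)=\psi_j(x,t)-h_j(x)\in[0,2]$. On $\{k\le J\}$, the $j$th coordinate of $\E(\xi_k\mid\cF_{k-1})$ equals $\E_X\{\pi_k(X)G_{j,\hat t_j(X)}(X)\}$. Thus each coordinate of $\Bias$ lies in $[0,\zeta_N]$, and $v_N^2\le C(N^{-1}+\zeta_N)$. Theorem \ref{thm1} gives safety and the regret bound.

Now let $\mathcal Y$ be finite, and put $Z_j(x)=2\max_t|\hat\psi_j(x,t)-\psi_j(x,t)|$. If $\hat t_j(x)=t$, then $G_{j,t}(x)\le Z_j(x)$. Therefore
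\[
G_{j,\hat t_j(x)}(x)\le\sum_{t\in\mathcal Y}Z_j(x)\,\I\{0<G_{j,t}(x)\le Z_j(x)\}.
\]
Since $\sup_x\E\{Z_j(x)^3\}\le8|\mathcal Y|r_N^3$, Lemma \ref{s2} bounds the expectation of each term by $Cr_N^2$.
\end{proof}

\end{document}
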